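# Learning a Near-Optimal Product Ranking from One Bit per Customer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online retailer ranks $n$ products for window shoppers, each of whom leaves unless she clicks on a product within her first impression window. Known polynomial-time learning algorithms guarantee a fraction $1/2$ or $1-1/e$ of the optimal engagement. We ask how many customers are needed to come within an additive $\epsilon$ of the optimum itself. Computation is unrestricted, every position must hold a distinct product, and the retailer records only whether each customer clicked.

If click probabilities follow at most $m$ unknown profiles, we show that $m^{O(1)}n^{O(\epsilon^{-1}\log(1/\epsilon)\log n)}$ customers suffice, under any click bias and any correlation between preferences and windows. Conversely, $n^{\Omega(1/(\epsilon\log(1/\epsilon)))}$ customers are necessary under this feedback when $m\ge\epsilon^{-2}$ and $n^{-1/2}\le\epsilon\le 1/100$. For polynomially many profiles in this range, the exponent is therefore $1/\epsilon$ up to logarithmic factors. With no restriction on the profiles, a subexponential number of customers suffices for each fixed $\epsilon$.

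*Key words:* Online Learning, Product Ranking, Sample Complexity, Maximum Coverage

## 1. Introduction

The first few products on a retailer's page decide whether many visitors stay. Ferreira, Parthasarathy, and Sekar (2022) model these visitors as window shoppers. A customer inspects the top positions, up to a personal and unobserved limit, and is *hooked* if she clicks on one of them. Tastes differ across customers and may be correlated with these limits, so a good ranking must be diverse as well as popular. The retailer has to learn such a ranking from its own traffic.

Ferreira et al. learn a ranking that hooks about half as many customers as the best one, and later work raised the factor to $1-1/e$. That factor is the limit for polynomial-time computation. Ferreira et al. also appeal to computational hardness to argue that the optimum cannot be learned from few samples and that regret against it must contain a linear term. Customers and computation are different resources, however. A retailer can give an optimization solver more time, but it cannot buy a longer selling season. This leaves a basic question: *how much traffic does it take to learn a ranking that is nearly as good as the best one?*

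We study this question under demanding rules. The retailer must always display a complete ranking, with no empty slots, repetitions, or dummy products. It observes one bit per customer, namely whether she was hooked. Testing every possible set of top products takes exponentially many customers. We make three contributions, none of which restricts computation.

First, we give an algorithm that comes within an additive $\epsilon$ of the optimal hook rate. If the population has at most $m$ click-probability profiles, it uses
$$m^{O(1)}\,n^{O(\epsilon^{-1}\log(1/\epsilon)\log n)}$$
customers, which is quasi-polynomial for fixed $\epsilon$ (Theorem 2). Only the bound $m$ is known to the retailer. The result also holds under the richer click feedback of Ferreira et al. For arbitrary populations, a variant uses $n^{O(\sqrt n)}$ customers for fixed $\epsilon$.

Second, we show that under one-bit feedback the exponent must be nearly linear in $1/\epsilon$ (Theorem 3). We construct populations with at most $k^2$ profiles in which one hidden set of $k$ products beats all others by $\Omega(1/(k\log k))$, while all the others perform exactly alike.

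Third, we determine the minimax regret against the optimal ranking under these rules, up to logarithmic factors, over a wide range of horizons $T$ (Corollary 1). For example, with $m=n$ profiles, it is $T/\log T$ up to factors polylogarithmic in $n$, for all $T$ between a fixed polynomial in $n$ and $e^{\sqrt{n/2}}$.

The main obstacle is that a small group of products cannot be tested alone. The other positions must be filled, and the fillers hook customers too. We show that a test with random fillers is almost exactly a test *without* fillers on a different, artificial population. We learn that population on small sets, and then pass to full rankings by analytic continuation.

### 1.1. Related Literature

**Connections to Product Ranking.** Radlinski et al. (2008) learn diverse rankings with factor $1-1/e$ when all customers have the same window. For correlated windows, Asadpour et al. (2023) obtain $1-1/e$ offline, which is optimal unless P = NP (Feige 1998). Table 1 lists the closest learning results; the second and third also allow adversarial arrivals. Efficient learning of the true optimum is known in models where sorting by popularity is optimal, such as the cascade model (Kveton et al. 2015).

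| | Fraction of optimum | Feedback | Additional assumption | Polynomial time |
|---|---|---|---|---|
| Ferreira et al. (2022) | $1/2$ | First click | None | Yes |
| Niazadeh et al. (2023) | $1/2$ | Reward only | None | Yes |
| Wan et al. (2023) | $1-1/e$ | Reward only | Dummy product | Yes |
| Theorem 2.1 | $1$ | Reward only | At most $m$ profiles | No |

*Table 1. Learning guarantees with correlated windows, up to additive error.*

**Connections to Submodular Bandits.** Nikolaou and Terzi (2026) obtain $\sqrt T$ regret against the $1-1/e$ benchmark under a cardinality constraint. Tajdini et al. (2024) give nearly tight bounds against a greedy benchmark. With a common window, our problem is the Best-of-$K$ bandit of Simchowitz et al. (2016). They show that exhaustive search can be necessary, using instances whose gap is exponentially small in the window. Our instances have a nearly inverse-linear gap, and Theorem 2 shows that a much larger gap is impossible with few profiles.

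**Connections to Query Complexity.** A common window also gives a noisy version of the uniform-size query model of Feige and Tennenholtz (2017). They prove that beating $1/2$ by a constant takes exponentially many queries for general monotone submodular functions, and that a ratio above $1/2$ is attainable for coverage functions. Chakrabarty and Huang (2012) reconstruct coverage functions with small support, using exact queries of unrestricted size.

**Connections to Earlier Techniques.** Inferring large unions from small ones goes back to Linial and Nisan (1990). Complex-analytic extrapolation is an established tool in population recovery (e.g., Polyanskiy et al. 2017). Our subroutine for small sets follows the prefix-basis method for learning weighted automata (Beimel et al. 2000), and its analysis uses the determinant potential from linear bandits (Abbasi-Yadkori et al. 2011). Our principal additions are the treatment of fillers and the lower-bound construction.

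## 2. Model

We use the model of Ferreira et al. There are $n\ge2$ products, labeled $[n]=\{1,\dots,n\}$. A ranking $\pi$ is a permutation of the products, and $\pi[k]$ denotes the set in its first $k$ positions. Logarithms are natural unless a base is shown.

Customer $t$ has parameters $(\boldsymbol p_t,\boldsymbol f_t,k_t)$, drawn independently from an unknown population $\mathcal D$. She browses positions $1,\dots,k_t$, where $k_t\in[n]$ is her first impression window. Until her first click, she clicks on product $i$ with probability $p_{it}$. The bias functions $\boldsymbol f_t$ affect only her later clicks. She is hooked if she clicks at least once, so the hook rate is
$$H(\pi)=1-\sum_{k=1}^n g_k(\pi[k]),\qquad g_k(Q)=\mathbb E\Big[\mathbb 1\{k_t=k\}\prod_{i\in Q}(1-p_{it})\Big].\tag{1}$$
Let $\pi^*$ maximize $H$, and let $q_k=\Pr(k_t=k)$. The retailer shows each customer a ranking, which may depend on the past, and observes only whether she was hooked. We call this *hook feedback*.

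**Definition 1.** $\mathcal D$ has *at most $m$ profiles* if, conditional on each value of $k_t$, the vector $\boldsymbol p_t\in[0,1]^n$ takes at most $m$ values.

It is convenient to draw a customer's reactions in advance. Her *rejection set* $W$ contains each product $i$ independently with probability $1-p_{it}$. Let $\mu_k(W)$ be the probability that her window is $k$ and her rejection set is $W$. Define $y_A(W)=\mathbb 1\{A\subseteq W\}$, and write $\nu(P)=\sum_W\nu(W)P(W)$ for a measure $\nu$ and a function $P$. Then $g_k(Q)=\mu_k(y_Q)$. With at most $m$ profiles, each $\mu_k$ is a nonnegative combination of at most $m$ product distributions.

### 2.1. Model Discussion

**Profiles.** Both simulation studies of Ferreira et al. use finitely many profiles. A maximum coverage instance with $m$ elements has at most $m$ profiles, so polynomial $m$ already includes the computationally hard instances. We assume nothing about the separation or the weights of the profiles.

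**Feedback.** Our upper bounds remain valid if the retailer sees individual clicks or may leave slots empty. Our lower bound needs both hook feedback and complete rankings.

**Computation.** We count customers. Our algorithms perform exponential-time searches between experiments, and their constants are large. They show what the data can reveal and are not proposed for deployment.

## 3. Offline Assortment Ranking

We first ask what the retailer must know about $\mathcal D$ in order to rank well. For $|A|\le k$, let $Q_k(A)$ be a uniformly random $k$-set containing $A$. The *padded value* of $A$ is
$$\Phi_k(A)=\mathbb E\,g_k(Q_k(A))-g_k([k]).$$
Note that $|\Phi_k(A)|\le q_k$. Padded values can be measured even though windows are unobserved, because swapping positions $k$ and $k+1$ changes only one term of (1).

**Proposition 1.** *For $\xi,\delta\in(0,1)$, any padded value can be estimated within $\xi$, with probability at least $1-\delta$, from the hook feedback of $O(n^3\xi^{-2}\log(2/\delta))$ customers.*

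Next we define a random perturbation $\pi^\gamma$ of a ranking $\pi$. Mark each position independently with probability $1-\gamma$, and let $A_k$ be the set of products of $\pi$ in marked positions up to $k$. Draw one independent, uniformly random ordering of $[n]$. Let $\pi^\gamma[k]$ consist of $A_k$ and the first $k-|A_k|$ products in this ordering that lie outside $A_k$. Appendix A verifies that these sets are nested, so they define a ranking.

For $\gamma,\theta\in(0,1/2]$, set
$$\beta=\gamma^{1+16/(\theta\gamma)},\qquad L=\lceil\log(1/\beta)\rceil,\qquad a_k=\min\{k,\max\{\lfloor\theta k\rfloor,L\}\}.\tag{2}$$

**Theorem 1.** *Let $\mathcal D$ and $\mathcal D'$ be arbitrary populations whose padded values satisfy $|\Phi_k(A)-\Phi'_k(A)|\le2\beta/n$ for all $k$ and all $|A|\le a_k$. If $\pi$ is optimal for $\mathcal D'$, then under $\mathcal D$,*
$$\mathbb E\,H(\pi^\gamma)\ge H(\pi^*)-18\gamma.$$

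The proof treats the hook rate as a polynomial in the fraction $s$ of positions given to fillers. Small padded sets determine this polynomial near $s=1$. We show that it is bounded on the complex disc with diameter $[0,1]$, regardless of $n$ and of the population. Agreement near $s=1$ then extends to $s=\gamma$. This point is at distance $\gamma$ from the boundary of the disc, which is the source of the exponent $1/\epsilon$.

## 4. Online Assortment Ranking

By Theorem 1, it suffices to learn the padded values of sets that occupy a $\theta$ fraction of a window. There are still too many such sets to measure one at a time. Section 4.1 shows how to learn all small sets when there are no fillers, and Section 4.2 removes the effect of the fillers.

### 4.1. Certified Learning Algorithm

Let $\nu$ be an unknown nonnegative measure on subsets of $[n]$, with total mass at most one. We want to estimate $\nu(y_A)$ within $\eta\in(0,1]$ for all $|A|\le a$, where $a\in[n]$. Given an integer $d\ge1$, put
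$$r=\lfloor a/2\rfloor,\qquad\lambda=\frac{\eta^2}{16a^2},\qquad N=\Big\lceil\frac{2a^2d^2}{\lambda}\Big\rceil,\qquad\xi=\frac{\lambda}{4N}.\tag{3}$$
Suppose an oracle returns $\nu(y_A)$ within $\xi$ for any requested $|A|\le a$, and answers are stored. For a polynomial $P$ in the functions $y_A$, compute $\hat\nu(P)$ by expanding with $y_Ay_B=y_{A\cup B}$ and substituting the oracle's answers.

The algorithm keeps lists $\mathcal A_1,\dots,\mathcal A_r$, where $\mathcal A_i$ holds sets of size $i$.

**Definition 2.** A *certificate* for $B=\{b_1<\dots<b_j\}$, with $j\le r$, is a sequence $P_0=1,P_1,\dots,P_j$ such that for each $i\in[j]$,
$$P_i=\sum_{A\in\mathcal A_i}c_Ay_A\ \text{ with }\|c\|_2\le1,\qquad\hat\nu\big((P_i-y_{\{b_i\}}P_{i-1})^2\big)\le5\lambda.$$

> **Algorithm 1: Certified Learning**
>
> 1. Start with empty lists.
> 2. While some $B$ with $|B|\le r$ has no certificate, choose one and append each prefix $\{b_1,\dots,b_i\}$ to $\mathcal A_i$. If this happens $N$ times, stop and return arbitrary values.
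> 3. For each $|A|\le a$, partition $A$ into $B,B',I$ with $|B|=|B'|$ and $|I|\le1$. Return $\hat\nu(PP'y_I)$, where $P$ and $P'$ are the last terms of certificates for $B$ and $B'$.

**Proposition 2.** *Suppose some subspace of $L^2(\nu)$ of dimension at most $d$ is within squared distance $\lambda/(2a)$ of every $y_A$ with $|A|\le a$. Then Algorithm 1 queries at most $2n^3N^2$ sets, each of size at most $a$, and estimates every such $\nu(y_A)$ within $\eta$.*

A certificate for $B$ can be checked without querying $B$. If none exists, some prefix of $B$ points in a direction that the lists do not yet represent well, and this can happen only a limited number of times.

### 4.2. Pad-and-Fit Algorithm

Padded values need not be of the form $\nu(y_A)$. A customer survives the fillers with a probability that depends on both $|A|$ and $|W|$. If all rejection sets had the same known size, we could divide out this factor. The next result arranges this by randomly shrinking rejection sets to a common size. The shrinking takes place only in the analysis.

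**Proposition 3.** *Suppose $\mathcal D$ has at most $m$ profiles. Fix $k\in[n]$, $\theta\in(0,1/2]$, and $V>0$. There are numbers $\rho_j\in[e^{-\theta V},1]$ for $0\le j\le\theta k$, computable from $(n,k,V)$, and a nonnegative measure $\nu$ of mass at most one, such that:*

1. *For all $|A|\le\theta k$, $\ \big|\nu(y_A)-\tfrac12\rho_{|A|}(1+\Phi_k(A))\big|\le e^{-V/2}$.*
2. *For every integer $\ell\ge0$, some subspace of $L^2(\nu)$ of dimension at most $2nm(n+1)^\ell$ is within squared distance $2n^22^{-\ell}$ of every $y_A$.*

Undoing the factor $\rho_j$ requires accuracy of order $e^{-\theta V}$, which inflates the dimension by $n^{O(\theta V)}$. Meanwhile, the error in part 1 decays as $e^{-V/2}$. The decay wins when $\theta$ is a small multiple of $1/\log n$. We therefore take $\gamma=\epsilon/40$ and $\theta=1/(208\log n)$ in (2), and set
$$V=8\log m+208\log n\,\log\frac{4n^2}{\beta},\quad\eta=\frac{\beta e^{-\theta V}}{4n},\quad\ell=\Big\lceil\log_2\frac{64n^5}{\eta^2}\Big\rceil,\quad d=2nm(n+1)^\ell.\tag{4}$$

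> **Algorithm 2: Pad-and-Fit**
>
> *Input:* $n,m,\epsilon,\delta$. Measurements in Step 1 use Proposition 1, with total failure probability $\delta/2$.
>
> 1. For each $k\in[n]$, form estimates $\hat\Phi_k(A)$ for all $|A|\le a_k$.
>    - (a) If $\lfloor\theta k\rfloor\le L$, measure each value within $\beta/n$.
>    - (b) Otherwise, run Algorithm 1 with parameters $(a_k,\eta,d)$. To answer a query $A$, measure $\Phi_k(A)$ within $\xi$ and apply the map $x\mapsto\frac12\rho_{|A|}(1+x)$. Apply the inverse map to the outputs.
> 2. Find any population $\mathcal D'$ whose padded values are within $\beta/n$ of these estimates, and an optimal ranking $\pi$ for it. If there is no such population, let $\pi$ be arbitrary.
> 3. Draw $\lceil\log_2(4/\delta)\rceil$ independent copies of $\pi^\gamma$. Estimate their hook rates within $2\gamma$, with total failure probability $\delta/4$, and return the best.

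**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2]$ and $\Lambda=\epsilon^{-1}\log(1/\epsilon)$. Using complete rankings and hook feedback, the retailer can find a ranking $\tilde\pi$ such that, with probability at least $1-\delta$,*
$$H(\tilde\pi)\ge H(\pi^*)-\epsilon.$$
*For an absolute constant $C$, the number of customers is at most*

1. *$m^C\,n^{C\Lambda\log n}\log^2(1/\delta)$, using Algorithm 2, if $\mathcal D$ has at most $m$ profiles;*
2. *$n^{C(\Lambda+\sqrt{K\Lambda})}\log^2(1/\delta)$, for arbitrary $\mathcal D$ with windows at most a known $K\le n$.*

Part 2 uses a different value of $\theta$ and measures all the required padded values directly. In part 1, the fitted population $\mathcal D'$ need not have few profiles, and the true profiles are never identified.

### 4.3. Lower Bound

The exponential dependence on $1/\epsilon$ belongs to the problem. A small example shows why.

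*Example 1.* All windows equal two, and two products are special. Half of the customers always click on the first special product and never on the second. The other half do the reverse. Everyone clicks on each ordinary product with probability $1/2$. A window with two ordinary products loses $1/4$ of the customers, and so does a window with one ordinary and one special product. Only the special pair, which loses nobody, stands out. □

**Theorem 3.** *Let $2\le k\le n$ and $\Delta=1/(k(2+4\log k))$. There is a family of populations, each with at most $k^2$ profiles, zero bias, and all windows equal to $k$, on which the following hold under complete rankings and hook feedback.*

1. *Suppose an algorithm uses at most $T$ customers and, on every member, returns with probability at least $1/2$ a ranking with $H(\tilde\pi)>H(\pi^*)-\Delta$. Then $T\ge\frac12\binom nk-1$.*
2. *If $T\le\frac12\binom nk$, every policy has $\mathbb E\sum_{t\le T}(H(\pi^*)-H(\pi_t))\ge\Delta T/2$ on some member.*

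*In particular, if $n^{-1/2}\le\epsilon\le1/100$ and $m\ge\epsilon^{-2}$, the guarantee of Theorem 2.1 requires $n^{\Omega(1/(\epsilon\log(1/\epsilon)))}$ customers.*

In the construction, a window with $u$ ordinary products omits a customer's special product with probability $u/k$. We choose tastes so that she rejects all $u$ ordinary products with probability proportional to $1/u$. The two effects cancel for every $u\ge1$. Taking $k=\lfloor n/2\rfloor$ shows that accuracy of order $1/(n\log n)$ requires $2^{\Omega(n)}$ customers.

### 4.4. Regret Analysis

Let $R(n,m,T)$ be the minimax expected regret against $\pi^*$ over populations with at most $m$ profiles. Policies use complete rankings and hook feedback, and may use unlimited computation.

**Corollary 1.** *There is an absolute constant $C'$ such that:*

1. *If $T\ge\max\{16,m^{C'}\}$, then $R(n,m,T)\le C'\,T\,\dfrac{\log^2n\,\log\log T}{\log T}$.*
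2. *If $n\le T\le n^{\sqrt n/8}$ and $m\ge2\log^2T$, then $R(n,m,T)\ge\dfrac{T\log n}{60\log T\,\log\log T}$.*

Neither bound involves an approximation factor. With polynomially many profiles, regret per customer vanishes at quasi-polynomial horizons. In the range of part 2, however, it decays only about as fast as $1/\log T$.

## 5. Conclusion

For populations with polynomially many profiles, the factors $1/2$ and $1-1/e$ can be overcome with far less data than exhaustive testing requires. A quasi-polynomial number of one-bit observations gives any fixed accuracy. Under hook feedback and complete rankings, the cost of further accuracy is exponential in roughly $1/\epsilon$, and our bounds determine this exponent up to logarithmic factors.

Three questions remain open. We do not know whether polynomially many customers suffice for fixed $\epsilon$. We were unable to remove the dependence on $m$ from the quasi-polynomial bound. Finally, observing the position of the first click defeats our lower-bound construction, so that feedback may permit a much better dependence on $\epsilon$.

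## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Asadpour A, Niazadeh R, Saberi A, Shameli A (2023) Sequential submodular maximization and applications to ranking an assortment of products. *Operations Research* 71(4).

Beimel A, Bergadano F, Bshouty N, Kushilevitz E, Varricchio S (2000) Learning functions represented as multiplicity automata. *Journal of the ACM* 47(3).

Chakrabarty D, Huang Z (2012) Testing coverage functions. *ICALP*.

Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

Feige U, Tennenholtz M (2017) Optimization with uniform size queries. *Algorithmica* 78(1).

Ferreira KJ, Parthasarathy S, Sekar S (2022) Learning to rank an assortment of products. *Management Science* 68(3).

Kveton B, Szepesvári C, Wen Z, Ashkan A (2015) Cascading bandits: Learning to rank in the cascade model. *ICML*.

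Linial N, Nisan N (1990) Approximate inclusion-exclusion. *Combinatorica* 10(4).

Niazadeh R, Golrezaei N, Wang J, Susan F, Badanidiyuru A (2023) Online learning via offline greedy algorithms: Applications in market design and optimization. *Management Science* 69(7).

Nikolaou I, Terzi E (2026) Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.

Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. *COLT*.

Radlinski F, Kleinberg R, Joachims T (2008) Learning diverse rankings with multi-armed bandits. *ICML*.

Ransford T (1995) *Potential Theory in the Complex Plane* (Cambridge University Press).

Simchowitz M, Jamieson K, Recht B (2016) Best-of-K bandits. *COLT*.

Szegő G (1975) *Orthogonal Polynomials*, 4th ed. (American Mathematical Society).

Tajdini A, Jain L, Jamieson K (2024) Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*.

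Wan Z, Zhang J, Chen W, Sun X, Zhang Z (2023) Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. *ICML*.

## Appendix A: Proofs

**Proof of Proposition 1.** Let $Q$ and $Q'$ be $k$-sets that differ by one exchange. Choose $\pi$ with $\pi[k]=Q$, placing the product in $Q\setminus Q'$ at position $k$ and the product in $Q'\setminus Q$ at position $k+1$. Let $\pi'$ swap these two positions. All other prefix sets coincide, so (1) gives
$$H(\pi)-H(\pi')=g_k(Q')-g_k(Q).$$

Draw $Q_k(A)$ and connect $[k]$ to it by at most $k$ exchanges. For each exchange, show $\pi$ and $\pi'$ to one customer each and subtract the observed bits. The sum of these differences lies in $[-n,n]$, has mean $\Phi_k(A)$, and uses at most $2n$ customers. By Hoeffding's inequality, $O(n^2\xi^{-2}\log(2/\delta))$ repetitions suffice. □

**Notation for Subsequent Proofs.** For $0\le j\le k\le w\le n$, let
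$$\rho_j(w)=\prod_{i=0}^{j-1}\frac{w-i}{n-i}.$$
The factors lie in $(0,1]$ and are nonincreasing in $i$, so
$$\rho_j(w)\ge\rho_k(w)^{j/k}.\tag{5}$$
For $|A|=j$ and $|W|=w$, drawing the fillers one at a time gives
$$\Pr(Q_k(A)\subseteq W)=\begin{cases}y_A(W)\,\rho_k(w)/\rho_j(w),&w\ge k,\\0,&w<k.\end{cases}\tag{6}$$
Let $\mathbb D=\{s\in\mathbb C:|s-\frac12|\le\frac12\}$.

**Proof of Theorem 1.** We first check that the sets $\pi^\gamma[k]$ are nested. If position $k+1$ is unmarked, one filler is added. If it is marked, its product joins $A_{k+1}$ and the number of fillers is unchanged. Every old filler other than that product remains a filler. In both cases, $\pi^\gamma[k]\subset\pi^\gamma[k+1]$.

A customer with window $k$ is hooked by $\pi$ when $\pi[k]$ contains a product outside her rejection set. That product lies in $A_k$ with probability $1-\gamma$. Hence, for every population and every ranking,
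$$\mathbb E\,H(\pi^\gamma)\ge H(\pi)-\gamma.\tag{7}$$

For a $k$-set $S$, define the polynomial
$$G_{k,S}(s)=\sum_{A\subseteq S}(1-s)^{|A|}s^{k-|A|}\Phi_k(A).$$
Conditional on $A_k$, the set $\pi^\gamma[k]$ is distributed as $Q_k(A_k)$. Writing $\mathrm{id}$ for the identity ranking, (1) gives
$$J(\pi):=\mathbb E\,H(\pi^\gamma)-H(\mathrm{id})=-\sum_kG_{k,\pi[k]}(\gamma).$$
Use primes for the same quantities under $\mathcal D'$. Fix any ranking $\pi$, and let $F_k=G_{k,\pi[k]}-G'_{k,\pi[k]}$. We bound $F_k$ in two regions.

*On the disc.* Integrating Lemma 1 against $\mu_k$ and using $g_k([k])\le q_k$ gives $|G_{k,S}|\le2q_k$ on $\mathbb D$. Thus $|F_k|\le M_k:=2(q_k+q'_k)$ on $\mathbb D$, and $\sum_kM_k=4$.

*On the interval $[1-\theta/8,1]$.* Here $G_{k,S}(s)$ is the mean of $\Phi_k(A)$ for a random set with $|A|\sim\mathrm{Bin}(k,1-s)$. If $a_k<k$, then $b=a_k+1$ exceeds both $\theta k$ and $L$, so
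$$\Pr(|A|>a_k)\le\binom kb\Big(\frac\theta8\Big)^b\le\Big(\frac e8\Big)^b\le e^{-L}\le\beta.$$
If $a_k=k$, this probability is zero. Thus $|F_k|\le\alpha_k:=2\beta/n+(q_k+q'_k)\beta$ on the interval, and $\sum_k\alpha_k=4\beta$.

Lemma 2 with $\tau=\theta/8$ now yields, for every ranking $\pi$,
$$|J(\pi)-J'(\pi)|\le4\gamma+4\beta\gamma^{-16/(\theta\gamma)}=8\gamma.$$
Finally, let $\pi$ be optimal for $\mathcal D'$. By (7), $J'(\pi)\ge H'(\pi)-H'(\mathrm{id})-\gamma\ge J'(\pi^*)-\gamma$. Therefore
$$J(\pi)\ge J'(\pi)-8\gamma\ge J'(\pi^*)-9\gamma\ge J(\pi^*)-17\gamma.$$
Applying (7) to $\pi^*$ completes the proof. □

**Lemma 1.** *For every $k$-set $S$ and every $W\subseteq[n]$, the polynomial*
$$\Gamma(s)=\sum_{A\subseteq S}(1-s)^{|A|}s^{k-|A|}\Pr(Q_k(A)\subseteq W)$$
*satisfies $|\Gamma|\le1$ on $\mathbb D$.*

**Proof of Lemma 1.** Let $w=|W|$. If $w<k$, then $\Gamma=0$. Otherwise, let $Z\sim\mathrm{Beta}(w-k+1,n-w)$, with $Z=1$ if $w=n$. For $0\le u\le k$,
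$$\mathbb E Z^u=\prod_{i=1}^u\frac{w-k+i}{n-k+i}=\frac{\rho_k(w)}{\rho_{k-u}(w)}.$$
By (6) and the binomial theorem,
$$\Gamma(s)=\mathbb E\big[(sZ)^{|S\setminus W|}(1-s+sZ)^{|S\cap W|}\big].$$
On $\mathbb D$ we have $|s|\le1$ and $|1-s|\le1$. Since $Z\in[0,1]$ and $1-s+sZ=(1-Z)(1-s)+Z$, both factors have modulus at most one. □

**Lemma 2.** *Let $\tau,\gamma\in(0,1/2]$. If a polynomial $F$ satisfies $|F|\le M$ on $\mathbb D$ and $|F|\le\alpha$ on $[1-\tau,1]$, then $|F(\gamma)|\le\gamma M+\alpha\gamma^{-2/(\tau\gamma)}$.*

**Proof of Lemma 2.** We use the two-constants theorem for a half-plane (Ransford 1995, Section 4.3). Suppose $f$ is analytic with $|f|\le M$ on $\operatorname{Re}z>0$, and has boundary limits of modulus at most $\alpha$ on $\{iy:|y|<\tau\}$. Then, for $x>0$,
$$|f(x)|\le M^{1-\omega}\alpha^\omega,\qquad\omega=\tfrac2\pi\arctan(\tau/x).$$

For $\operatorname{Re}z>0$, the principal root $\zeta=\sqrt{z^2+\tau^2}$ is analytic and has positive real part. Hence $s(z)=1/(1+\zeta)$ lies in $\mathbb D$. As $z\to iy$ with $|y|<\tau$, the value $s(z)$ tends to a point of $[1-\tau,1]$. The theorem therefore applies to $f(z)=F(s(z))$.

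The point $x=\sqrt{(1/\gamma-1)^2-\tau^2}$ satisfies $0<x\le1/\gamma$ and $s(x)=\gamma$. Thus $\omega\ge\frac2\pi\arctan(\tau\gamma)\ge\tau\gamma/2$. By the weighted AM–GM inequality,
$$|F(\gamma)|\le(\gamma M)^{1-\omega}\big(\alpha\gamma^{-(1-\omega)/\omega}\big)^\omega\le\gamma M+\alpha\gamma^{-1/\omega}\le\gamma M+\alpha\gamma^{-2/(\tau\gamma)}.\qquad\square$$

**Proof of Proposition 2.** Norms and inner products of functions are taken in $L^2(\nu)$.

*Queries.* Each list has at most $N$ entries. Every query is a union of at most two listed sets and at most one further product, so there are at most $(n+1)(rN+1)^2\le2n^3N^2$ queries. Their sizes are at most $2r\le a$ in Step 2, and at most $|A|$ in Step 3.

The coefficients of $P_i-y_{\{b_i\}}P_{i-1}$ have $\ell_1$-norm at most $2\sqrt N$. Hence
$$\Big|\hat\nu\big((P_i-y_{\{b_i\}}P_{i-1})^2\big)-\|P_i-y_{\{b_i\}}P_{i-1}\|^2\Big|\le4N\xi=\lambda.\tag{8}$$

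*Termination.* Let $U_i$ map a vector $c$ to $\sum_{A\in\mathcal A_i}c_Ay_A$, and let $\Sigma_i=U_iU_i^*$. The ridge regression identity states that
$$\kappa_i(u):=\langle u,(\lambda I+\Sigma_i)^{-1}u\rangle=\min_c\big\{\lambda^{-1}\|u-U_ic\|^2+\|c\|_2^2\big\}.$$
Let $B_i$ denote the prefixes of $B$, and suppose $\kappa_i(y_{B_i})\le1$ for all $i\ge1$. The minimizers then give functions $P_i$ with $\|c\|_2\le1$ and $\|P_i-y_{B_i}\|\le\sqrt\lambda$. Multiplication by $y_{\{b_i\}}$ is a contraction that maps $y_{B_{i-1}}$ to $y_{B_i}$. So $\|P_i-y_{\{b_i\}}P_{i-1}\|\le2\sqrt\lambda$, and by (8) these functions form a certificate.

Every iteration therefore appends some prefix with $\kappa_i(y_{B_i})>1$. Appending $u$ multiplies $\det(I+\Sigma_i/\lambda)$ by $1+\kappa_i(u)$. After $R$ iterations,
$$\Psi:=\sum_{i=1}^r\log\det(I+\Sigma_i/\lambda)\ge R\log2.$$
On the other hand, each eigenvalue of $\Sigma_i$ is at most $R$. By the subspace assumption and Ky Fan's maximum principle, the eigenvalues after the largest $d$ sum to at most $R\lambda/(2a)$. Using $\log(1+x)\le\min\{x,\sqrt x\}$, we obtain
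$$\Psi\le\frac{ad}2\sqrt{R/\lambda}+\frac R4.$$
The two bounds give $R\le1.3a^2d^2/\lambda<N$. So the loop ends with a certificate for every $B$.

*Accuracy.* By (8), each step of a certificate has norm at most $\sqrt{6\lambda}$. Telescoping with the contraction property shows that its last term satisfies $\|P-y_B\|\le r\sqrt{6\lambda}\le0.31\eta$. By Cauchy–Schwarz,
$$|\nu(PP'y_I)-\nu(y_A)|\le0.31\eta\,(2+0.31\eta)\le0.72\eta.$$
Replacing $\nu$ by $\hat\nu$ adds at most $N\xi\le\eta/64$. □

**Proof of Proposition 3.** Obtain $\mu$ from $\mu_k$ by adding mass $1-g_k([k])$ at $W=[n]$ and then dividing by two. This measure has mass at most one and is a nonnegative combination of at most $m+1$ product distributions. Moreover,
$$\tfrac12(1+\Phi_k(A))=\sum_W\mu(W)\Pr(Q_k(A)\subseteq W).\tag{9}$$

Let $w_0$ be the smallest $w\in\{k,\dots,n\}$ with $\rho_k(w)\ge e^{-V}$. It exists because $\rho_k(n)=1$. Set $\rho_j=\rho_j(w_0)$. By (5), $\rho_j\in[e^{-\theta V},1]$ for $j\le\theta k$.

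Define $\nu$ as follows. For each $W$ with $|W|\ge w_0$, spread the mass $\mu(W)\rho_k(|W|)$ uniformly over the $w_0$-subsets of $W$. The total mass is at most one.

*Part 1.* Let $|A|=j\le\theta k$. A uniform $w_0$-subset of $W$ contains $A$ with probability $y_A(W)\rho_j(w_0)/\rho_j(|W|)$. By (6),
$$\nu(y_A)=\rho_j\sum_{|W|\ge w_0}\mu(W)\Pr(Q_k(A)\subseteq W).$$
It remains to bound the terms of (9) with $|W|<w_0$. Those with $|W|<k$ vanish. For $k\le|W|<w_0$, (5) and (6) give
$$\Pr(Q_k(A)\subseteq W)\le\rho_k(|W|)^{1-j/k}\le e^{-V/2}.$$

*Part 2.* For $w_0\le w\le n$, let $\mu^{(w)}$ be the measure obtained from $\mu$ by retaining each element of the rejection set independently with probability $w_0/w$. It again has mass at most one and combines at most $m+1$ product distributions.

When $|W|=w$, the retained set has size exactly $w_0$ with probability at least $1/(n+1)$, because $w_0$ is a mode of $\mathrm{Bin}(w,w_0/w)$. Given that size, it is a uniform subset of $W$. Consequently,
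$$\nu\le(n+1)\sum_{w=w_0}^n\mu^{(w)}.$$
The right side has at most $2nm$ product components and mass at most $2n^2$. Lemma 3 completes the proof. □

**Lemma 3.** *Suppose $\nu\le\sum_{j=1}^Jc_j\sigma_j$, where the $\sigma_j$ are product distributions, $c_j\ge0$, and $\sum_jc_j\le M$. For every integer $\ell\ge0$, some subspace of $L^2(\nu)$ of dimension at most $J(n+1)^\ell$ is within squared distance $M2^{-\ell}$ of every $y_A$.*

**Proof of Lemma 3.** Fix $j$ and let $x_i=\sigma_j(y_{\{i\}})$. The expansion
$$y_A=\sum_{B\subseteq A}\ \prod_{i\in B}(y_{\{i\}}-x_i)\prod_{i\in A\setminus B}x_i$$
is orthogonal in $L^2(\sigma_j)$. The squared norms of its terms, weighted by $2^{|B|}$, sum to
$$\prod_{i\in A}\big(2x_i(1-x_i)+x_i^2\big)\le1.$$
So the sum $R_{j,A}$ of the terms with $|B|\le\ell$ is within squared distance $2^{-\ell}$ of $y_A$ in $L^2(\sigma_j)$.

Let $\sigma=\sum_jc_j\sigma_j$, and put $\phi_j(W)=c_j\sigma_j(W)/\sigma(W)$ on the support of $\sigma$. The function $\sum_j\phi_jR_{j,A}$ lies in the span of $\{\phi_jy_B:j\le J,\ |B|\le\ell\}$. By $\nu\le\sigma$ and Jensen's inequality,
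$$\nu\Big(\big(y_A-\sum_j\phi_jR_{j,A}\big)^2\Big)\le\sum_jc_j\,\sigma_j\big((y_A-R_{j,A})^2\big)\le M2^{-\ell}.\qquad\square$$

**Proof of Theorem 2.** *Part 1.* We first check that Step 1(b) meets the requirements of Proposition 2. There, $a=\lfloor\theta k\rfloor$. The subspace condition follows from Proposition 3, since
$$2n^22^{-\ell}\le\frac{\eta^2}{32n^3}\le\frac{\lambda}{2a}.$$

For the oracle's accuracy, let $X=\log(n/\eta)$. Since $n\ge2$ and $\eta\le1/4$, we have $\ell\le9X$ and $24576\,n^8\eta^{-4}\le e^{11X}$. By (3), $\xi\ge\eta^4/(3072n^6d^2)$. Hence
$$\begin{aligned}\log(2/\xi)&\le\log\big(24576\,n^8\eta^{-4}m^2(n+1)^{2\ell}\big)\\&\le2\log m+52X\log n\\&=2\log m+52\log n\,\log(4n^2/\beta)+52\,\theta V\log n\\&=V/4+V/4.\end{aligned}$$
Thus
$$e^{-V/2}\le\xi/2.\tag{10}$$

The number of measurements has a deterministic bound, and each uses fresh customers. By a union bound, all of them succeed with probability at least $1-\delta/2$. On this event, Proposition 3 and (10) show that every oracle answer is within $\xi/2+e^{-V/2}\le\xi$ of $\nu(y_A)$. Algorithm 1 therefore has error at most $\eta$. Since $e^{-V/2}\le\eta$, inverting the affine map gives
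$$|\hat\Phi_k(A)-\Phi_k(A)|\le2e^{\theta V}\big(\eta+e^{-V/2}\big)\le\beta/n.$$
Step 1(a) has the same accuracy by construction.

It follows that $\mathcal D$ is feasible in Step 2, and that any feasible $\mathcal D'$ satisfies the hypothesis of Theorem 1. By Markov's inequality, each copy of $\pi^\gamma$ is within $36\gamma$ of optimal with probability at least $1/2$. Except with further probability $\delta/2$, some copy has this property and all estimates in Step 3 are accurate. The returned ranking is then within $40\gamma=\epsilon$ of optimal.

It remains to count customers. For each $k$, Step 1(a) measures at most $(n+1)^L=e^{O(V)}$ values at accuracy $\beta/n\ge e^{-V}$. Step 1(b) measures at most $2n^3N^2\le2n^3\xi^{-2}=e^{O(V)}$ values at accuracy $\xi\ge e^{-V}$. By Proposition 1, the total including Step 3 is $e^{O(V)}\log^2(1/\delta)$. Finally, $\log(1/\beta)=O(\Lambda\log n)$, so $V=O(\log m+\Lambda\log^2n)$.

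*Part 2.* Keep $\gamma=\epsilon/40$ and take $\theta=\min\{1/2,\sqrt{\Lambda/K}\}$ in (2). For $k>K$, all padded values are zero. For $k\le K$, measure every value with $|A|\le a_k$ within $\beta/n$. Then run Steps 2 and 3. Correctness follows as above. Both $\theta K$ and $L=O(\Lambda/\theta)$ are $O(\Lambda+\sqrt{K\Lambda})$, and $1/\beta\le e^L$, which gives the stated number of customers. □

**Proof of Theorem 3.** Let $J=\lceil k/2\rceil$, and let $P$ be the Legendre polynomial of degree $J$, shifted to $[0,1]$ and normalized by $P(0)=1$. We use the following standard facts (Szegő 1975). On $[0,1]$, $|P|\le1$ and $|P'|\le J(J+1)$. The roots $x_1,\dots,x_J$ of $P$ lie in $(0,1)$. There are Gauss weights $c_l>0$ with $\sum_lc_lf(x_l)=\int_0^1f$ for every polynomial $f$ of degree at most $2J-1$.

In particular,
$$\sum_lc_lx_l^{u-1}=1/u\qquad(1\le u\le k).\tag{11}$$
Applying the same rule to $f(x)=(1-P(x))/x$ gives
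$$M:=\sum_l\frac{c_l}{x_l}\le\int_0^1\min\Big\{J(J+1),\frac2x\Big\}\,dx=2+2\log\frac{J(J+1)}2\le2+4\log k.$$

For each $k$-set $S$, define a population $\mathcal D_S$ with one profile for each pair $(j,l)\in S\times[J]$. This profile has probability $c_l/(x_lkM)$ and click probabilities
$$p_j=1,\qquad p_i=0\ \ (i\in S\setminus\{j\}),\qquad p_i=1-x_l\ \ (i\notin S).$$
All windows equal $k$ and all biases are zero. If $\pi[k]=S$, then $H(\pi)=1$. If $\pi[k]$ contains $u\ge1$ products outside $S$, it omits $u$ products of $S$, and (11) gives
$$1-H(\pi)=\frac uk\sum_l\frac{c_l}{x_lM}\,x_l^u=\frac1{kM}\ge\Delta.$$
This value depends on neither $u$ nor $S$.

Run the algorithm on fictitious feedback consisting of independent Bernoulli$(1-1/(kM))$ bits. Choose $S$ uniformly and independently of this run. The run under $\mathcal D_S$ can be coupled to agree with the fictitious one until a ranking with top set $S$ is displayed.

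The probability that $S$ is the top set of one of the $T$ fictitious displays or of the output is at most $(T+1)/\binom nk$. This proves part 1. For part 2, with probability at least $1/2$ none of the $T$ displays has top set $S$, and each then loses at least $\Delta$.

For the last statement, take $k=\lfloor1/(7\epsilon\log(1/\epsilon))\rfloor$. Then $3\le k\le1/\epsilon\le\sqrt n$, so $k^2\le m$. Also $1/\Delta\le6k\log(1/\epsilon)<1/\epsilon$, and $\binom nk\ge(n/k)^k\ge n^{k/2}$. Part 1 gives the claim. □

**Proof of Corollary 1.** For part 1, take $\delta=1/T$ and $\epsilon=C_1\log^2n\,\log\log T/\log T$, where $C_1$ is a large constant. If $\epsilon>1/2$, the trivial bound $T$ suffices. Otherwise, run Algorithm 2 and show its output to all remaining customers.

Since $\epsilon\ge1/\log T$, we have $\Lambda\log^2n\le(\log T)/C_1$. For large $C_1$ and $C'$, Theorem 2 bounds the learning phase by $\sqrt T\log^2T$ customers. The regret is at most $\sqrt T\log^2T+\epsilon T+1=O(\epsilon T)$.

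For part 2, the hypotheses force $n\ge64$. Let $k=\lceil4\log T/\log n\rceil$. Then $4\le k\le5\log T/\log n\le\sqrt n$, and $k^2\le2\log^2T\le m$. Moreover, $\binom nk\ge n^{k/2}\ge2T$ and $2+4\log k\le6\log\log T$. Theorem 3.2 gives the stated bound. □
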